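# Plates that may move either way: indexability of birth–death restless bandits with monotone rewards

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a finite-state restless bandit with birth–death transitions is indexable whenever its active and passive reward rates are monotone in the state, in the same direction. No condition is placed on the transition rates, and threshold policies need not be optimal. The result holds at every discount rate. It also holds for the average reward criterion, where the index may be infinite if some rates vanish. When rewards are only weakly monotone, ties between actions must be broken suitably. This removes the conditions under which Glazebrook, Kirkbride and Ruiz-Hernandez proved indexability of the *spinning plates problem* and the *squad system*, and we give min–max formulae for the indices of both. For one-to-one rewards on a connected transition graph with at least three states, our hypotheses are also necessary for indexability to hold at all rates. An extension to several activation levels is proved when rewards are affine in the level and the levels are ordered in their effect on the rates.

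*Keywords:* Birth–death process; indexability; Markov decision problem; restless bandit; Whittle index

2020 Mathematics Subject Classification: Primary 90C40; Secondary 60J27; 90B36; 90C39

## 1. Introduction

A juggler who turns to a failing plate usually steadies it, and a player who is rested usually recovers. Neither outcome is certain. Attention can do harm, neglect can do good, and the chances of each may vary erratically with the condition of the plate or the player. We ask how much of this irregularity can be tolerated before it becomes impossible to attach a fair price to attention. For assets whose condition changes one step at a time, and which earn more the better their condition, it turns out that any amount can be.

The setting is the *restless bandit problem* of Whittle (1988). Exact solution is intractable in general (Papadimitriou and Tsitsiklis (1999)), and Whittle proposed ranking the assets by an index. The index exists only if the asset is *indexable*, meaning that a rise in the subsidy paid for passivity never brings a state back into activity. Glazebrook *et al.* (2006) studied two families in which one action moves the state only upward and the other only downward. For the average reward criterion, they proved indexability when a certain ratio of rates is monotone in the state (their Theorems 1 and 5). For discounted rewards, they required an inequality between the rates and strict monotonicity of a candidate index (their Theorems 4 and 8).

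The closest later work is that of Glazebrook *et al.* (2011), who generalized the spinning plates model to several levels of investment. They proved indexability for the average criterion when investment both encourages improvement and retards decline, subject to laws of diminishing returns. Glazebrook *et al.* (2013) treated further bi-directional models whose optimal policies are monotone in the state. Threshold structure also underlies the results of Niño-Mora (2002), Ansell *et al.* (2003), and Larrañaga *et al.* (2016) for queues and other birth–death models. Ayesta *et al.* (2021) obtained indexability when threshold policies are optimal and resource use is strictly monotone in the threshold. Akbarzadeh and Mahajan (2022) gave other sufficient conditions, and Niño-Mora (2023) has surveyed the field. Mittal *et al.* (2023) reported, on the evidence of examples, that rewards which are monotone in the same direction go together with indexability. We know of no earlier theorem that leaves the birth–death rates of both actions unrestricted.

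The model is described in Section 2. In Section 3 we prove the main result, Theorem 1: a finite birth–death asset with monotone rewards is indexable for every choice of rates. The theorem covers discounted rewards and, for irreducible assets, average rewards. Corollary 1 treats reducible assets under the average criterion and, under growth conditions, discounted queues with infinitely many states. In Section 4 we return to the two families of Glazebrook *et al.* (2006) and give their indices for all rates under both criteria. Section 5 contains a converse. For one-to-one rewards on a connected graph with at least three states, indexability holds for all rates only if the graph is a path along which both rewards are monotone in the same direction. In Section 6 we allow several activation levels. There we need the levels to be ordered in their effect on the rates, and rewards to be affine in the level, but we need no diminishing returns. Our results concern the existence and calculation of the index, and we make no claim about the performance of the index heuristic.

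The proof of Theorem 1 does not identify an optimal policy. Instead, we fix a state at which the two actions tie and split the path into excursions above and below it. The way in which the tie breaks as the subsidy grows is decided by the sign of a $2\times2$ determinant, and monotone rewards force this sign to be the right one.

## 2. A family of birth–death restless bandits

A manager holds $J$ independently evolving assets and must keep $M$ of them active. Whittle's relaxation imposes this constraint only on average and attaches a multiplier $W$ to it. The problem then separates into one *$W$-subsidy problem* for each asset, in which $W$ is paid per unit of passive time. Indexability is a property of these problems, so we consider a single asset. The words 'increasing' and 'decreasing' are used in the weak sense.

**Definition 1.** (*Birth–death asset.*)

(i) The state space is $[0,K]=\{0,1,\dots,K\}$, where $K\ge1$. The actions are $a$ (active) and $b$ (passive).

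(ii) Under action $u$ in state $x$, the asset moves to $x+1$ at rate $\lambda_u(x)\ge0$ and to $x-1$ at rate $\mu_u(x)\ge0$, where $\lambda_u(K)=\mu_u(0)=0$. The asset is *irreducible* if all the other rates are positive.

(iii) Under action $u$ in state $x$, the asset earns at rate $R_u(x)\in\mathbb R$. The rewards are *monotone* if $R_a$ and $R_b$ are both increasing or both decreasing. They are *strictly monotone* if this holds in the strict sense.

**Definition 2.** (*The families of Glazebrook et al. (2006).*) Let $R$ be increasing. In *family 1* (spinning plates), $\mu_a=\lambda_b=0$ and $R_a=R_b=R$. In *family 2* (the squad system), $\lambda_a=\mu_b=0$, $R_a=R$, and $R_b=0$. In both families the remaining rates are positive, except at the boundaries.

Rewards are discounted at rate $\alpha\ge0$, with $\alpha=0$ denoting the average reward criterion. We shall often use the following assumption.

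**(A)** Either $\alpha>0$, or $\alpha=0$ and the asset is irreducible.

Write $r_a(x)=R_a(x)$ and $r_b(x)=R_b(x)+W$. Under (A), the optimality equation of the $W$-subsidy problem is

$$
\gamma(x)=\max_u H_u(x),\qquad H_u(x)=r_u(x)+\lambda_u(x)\{V(x+1)-V(x)\}+\mu_u(x)\{V(x-1)-V(x)\}. \tag{1}
$$

We set $V(-1)=V(0)$ and $V(K+1)=V(K)$. If $\alpha>0$ then $V$ is the value function and $\gamma=\alpha V$. If $\alpha=0$ then $\gamma$ is the constant optimal reward rate and $V$ is the relative value function, which is unique up to an additive constant. The *advantage of activity* is

$$
\Delta(x,W)=H_a(x)-H_b(x).
$$

Policies are stationary and deterministic unless otherwise stated, and 'optimal' means optimal from every initial state. We write $V^\pi$, $\gamma^\pi$, $H^\pi_u$, and $\Delta^\pi$ for the corresponding quantities when policy $\pi$ is followed. They are affine in $W$. By standard theory (Puterman (1994, Chapters 6, 8, and 11)), an optimal policy exists, and a policy is optimal if and only if it attains the maximum in (1) in every state. Equivalently, $\Delta^\pi\ge0$ where $\pi$ is active and $\Delta^\pi\le0$ where $\pi$ is passive. In that case $V^\pi=V$.

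The subsidies at which a given policy is optimal therefore form a closed interval, and finitely many such intervals cover $\mathbb R$. Hence $\Delta(x,\cdot)$ is continuous and piecewise linear. Moreover, for each $W$ there are $\varepsilon>0$ and policies $\pi^-$ and $\pi^+$ that are optimal on $[W-\varepsilon,W]$ and $[W,W+\varepsilon]$, respectively.

If $\pi$ uses the same action everywhere then $\Delta^\pi(x,\cdot)$ has slope $-1$. Thus, permanent activity is optimal for all sufficiently negative $W$, permanent passivity is optimal for all sufficiently large $W$, and

$$
\Delta(x,W)\to\mp\infty\quad\text{as }W\to\pm\infty. \tag{2}
$$

**Definition 3.** The asset is *indexable*, with index $W^*(\cdot)$, if for every $W\in\mathbb R$ the policy with passive set $\{x: W^*(x)\le W\}$ is optimal. Under (A), it is *strongly indexable* if $\Delta(x,W)$ has the same sign as $W^*(x)-W$ for all $x$ and $W$.

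**Remarks 1.** 1. Our notion of indexability is that of Glazebrook *et al.* (2011), applied to two actions. Glazebrook *et al.* (2006) resolve all ties in favour of passivity and require the resulting passive set to increase with $W$. This requirement is implied by strong indexability. For weakly monotone rewards, we shall see that it can fail in a given state only on account of a tie at one specified subsidy.

2. Discrete time is included. With discount factor $\beta$ and transition matrices $P_u$, the optimality equation can be written as $(1-\beta)V=\max_u\{r_u+\beta(P_u-I)V\}$. For tridiagonal $P_u$, this is (1) with $\alpha=1-\beta$.

## 3. Indexability for arbitrary transition rates

Reversing the order of the states turns decreasing rewards into increasing ones, so in the proofs we take $R_a$ and $R_b$ to be increasing. Assumption (A) is in force in Lemmas 1–3.

**Lemma 1.** *If the rewards are increasing then $V$ is increasing, for every $W$.*

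*Proof.* Suppose not, and let $[i,j]$, with $i<j$, be a maximal interval on which $V$ is strictly decreasing. Then $i$ is a local maximum of $V$ and $j$ is a local minimum. From (1),

$$
\gamma(i)\le\max_u r_u(i)\le\max_u r_u(j)\le\gamma(j).
$$

If $\alpha>0$, this contradicts $V(i)>V(j)$. If $\alpha=0$, the first inequality is strict because every $\lambda_u(i)$ is positive. This contradicts the constancy of $\gamma$. ∎

We now fix a state $x$ and a policy $\pi$. For $s\in\{+,-\}$, let $\mathrm E_s$ denote expectation under $\pi$ from the initial state $x_s$, where $x_\pm=x\pm1$. Let $\tau\le\infty$ be the time of first entry to $x$, and let $u(t)=\pi(X(t))$ be the action in use at time $t$. Define

$$
T_{su}=\mathrm E_s\int_0^\tau e^{-\alpha t}\,1\{u(t)=u\}\,dt,\qquad
F_s=\mathrm E_s\int_0^\tau e^{-\alpha t}\{R_{u(t)}(X(t))-R_{u(t)}(x)\}\,dt.
$$

If $x_s$ is not a state, these quantities are set to $0$. They are finite and do not depend on $W$. The asset cannot pass $x$ without visiting it, so increasing rewards give

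$$
F_+\ge0\ge F_-. \tag{3}
$$

If the rewards are strictly increasing then $F_+>0$ when $x<K$, and $F_-<0$ when $x>0$.

Introduce the nonnegative matrices

$$
T=\begin{pmatrix}T_{+a}&T_{+b}\\T_{-a}&T_{-b}\end{pmatrix},\qquad
\Lambda=\begin{pmatrix}\lambda_a(x)&\mu_a(x)\\ \lambda_b(x)&\mu_b(x)\end{pmatrix},
$$

and let $F$, $D$, and $z$ be the column vectors with entries $F_s$, $D_s=V^\pi(x_s)-V^\pi(x)$, and $z_u=\gamma^\pi(x)-r_u(x)$. The strong Markov property gives

$$
D_s=\mathrm E_s\int_0^\tau e^{-\alpha t}\{r_{u(t)}(X(t))-\gamma^\pi(x)\}\,dt.
$$

Since $r_u(y)-\gamma^\pi(x)=\{R_u(y)-R_u(x)\}-z_u$, this reads

$$
D=F-Tz. \tag{4}
$$

Also, by the definition of $H_u^\pi$,

$$
H^\pi_u(x)-\gamma^\pi(x)=(\Lambda D-z)_u. \tag{5}
$$

Finally, put

$$
\delta^\pi=\det(I+\Lambda T)=\det(I+T\Lambda)=1+\operatorname{tr}(\Lambda T)+\det\Lambda\,\det T. \tag{6}
$$

The quantity $-\partial\Delta^\pi/\partial W$ is the *marginal workload* of Niño-Mora (2001), (2002). The next lemma identifies its sign, whatever the rewards.

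**Lemma 2.** *The slope of $\Delta^\pi(x,\cdot)$ has the same sign as $-\delta^\pi$.*

*Proof.* Let $e=\Lambda D-z$ and $B=I+\Lambda T$, and use a prime for the derivative in $W$. From (4), $e=\Lambda F-Bz$, so $Bz'=-e'$. Also $z_a'-z_b'=1$. Multiplying $Bz'=-e'$ by the adjugate of $B$ and subtracting the second component from the first, we obtain

$$
\delta^\pi=-(B_{ba}+B_{bb})e_a'+(B_{aa}+B_{ab})e_b'.
$$

By (5), $e_a-e_b=\Delta^\pi(x,W)$ and $e_{\pi(x)}=0$ for all $W$. Hence $-\delta^\pi$ is the slope of $\Delta^\pi(x,\cdot)$ multiplied by a row sum of $B$. Each row sum is at least $1$. ∎

For a general policy, $\delta^\pi$ may be negative. The next lemma restricts its sign when the policy is optimal and the two actions tie.

**Lemma 3.** *Suppose that the rewards are increasing and that $\Delta(x,W)=0$.*

(i) *If the rewards are strictly increasing then $\delta^\pi>0$ for every policy $\pi$ optimal at $W$.*

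(ii) *If $V(x-1)$, $V(x)$, and $V(x+1)$ are not all equal then $\delta^\pi\ge0$ for every policy $\pi$ optimal at $W$.*

(iii) *If they are all equal then $W=R_a(x)-R_b(x)$, and at least one of $\delta^{\pi^-}$ and $\delta^{\pi^+}$ is positive.*

*Proof.* Let $\pi$ be optimal at $W$. Both actions attain the maximum at $x$, so (5) gives $z=\Lambda D$. Thus (4) becomes $(I+N)D=F$, where $N=T\Lambda$ has nonnegative entries. Write $d_+=D_+$ and $d_-=-D_-$. These are nonnegative by Lemma 1, and

$$
\begin{aligned}
(1+N_{++})d_+-N_{+-}d_-&=F_+,\\
-N_{-+}d_++(1+N_{--})d_-&=-F_-.
\end{aligned}
$$

This system has determinant $\delta^\pi$. Elimination yields

$$
\begin{aligned}
\delta^\pi d_+&=(1+N_{--})F_++N_{+-}(-F_-),\\
\delta^\pi d_-&=N_{-+}F_++(1+N_{++})(-F_-).
\end{aligned}
$$

Adding these equations and using (3), we have

$$
\delta^\pi(d_++d_-)\ge F_+-F_-\ge0.
$$

This proves (ii). It also proves (i), since then $F_+-F_->0$.

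For (iii), we have $D=0$ and hence $z=0$. Thus $r_a(x)=r_b(x)$, which determines $W$. Take $\pi=\pi^+$, and let $\theta$ be the slope of $\gamma^\pi(x)$ in $W$. This is the discounted or long-run proportion of passive time, so $\theta\in[0,1]$. Since $z'=(\theta,\theta-1)^\top$, (4) gives

$$
D_s'=(1-\theta)T_{sb}-\theta T_{sa}.
$$

Now $D$ vanishes at $W$, and Lemma 1 gives $D_+\ge0\ge D_-$ just to the right of $W$. Hence

$$
(1-\theta)T_{+b}\ge\theta T_{+a},\qquad \theta T_{-a}\ge(1-\theta)T_{-b}. \tag{7}
$$

It follows that $\det T\le0$. For $0<\theta<1$ we multiply the two inequalities, while $\theta=0$ forces $T_{-b}=0$ and $\theta=1$ forces $T_{+a}=0$. For $\pi=\pi^-$ the inequalities in (7) are reversed, and the same argument gives $\det T\ge0$.

The matrix $\Lambda$ does not depend on the policy. Thus $\det\Lambda\det T\ge0$ for at least one of $\pi^-$ and $\pi^+$. For that policy, (6) gives $\delta^\pi\ge1$. ∎

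The argument for parts (i) and (ii) is the $2\times2$ case of a familiar criterion for M-matrices (Berman and Plemmons (1994, Chapter 6)). We can now prove the main result.

**Theorem 1.** *Under (A), every birth–death asset with monotone rewards is indexable, with the finite index*

$$
W^*(x)=\sup\{W:\Delta(x,W)>0\}.
$$

*More precisely, the following statements hold for each state $x$.*

(i) *If $W\ge W^*(x)$ then $\Delta(x,W)\le0$.*

(ii) *If $W<W^*(x)$ then $\Delta(x,W)>0$, except that $\Delta(x,W)$ may vanish at the single point $W=R_a(x)-R_b(x)$.*

*If the rewards are strictly monotone then the asset is strongly indexable.*

*Proof.* Finiteness follows from (2), and (i) follows from the definition of $W^*(x)$ and continuity.

Put $W^0=R_a(x)-R_b(x)$. The left and right slopes of $\Delta(x,\cdot)$ are those of $\Delta^{\pi^-}(x,\cdot)$ and $\Delta^{\pi^+}(x,\cdot)$. Lemmas 2 and 3 therefore show that if the right slope at a zero of $\Delta(x,\cdot)$ is positive, then that zero is $W^0$ and the left slope there is negative.

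Suppose that $W_1<W^*(x)$ and $\Delta(x,W_1)\le0$. Choose $W_2>W_1$ with $\Delta(x,W_2)>0$, and let $W_3$ be the largest zero in $[W_1,W_2)$. By piecewise linearity, the right slope at $W_3$ is positive. Hence $W_3=W^0$, and $\Delta(x,\cdot)$ is positive just to the left of $W^0$.

If $W_1<W_3$, we may repeat the argument with $W_2$ replaced by a point just to the left of $W_3$. This produces a second zero with positive right slope, which is impossible. Thus $W_1=W^0$ and $\Delta(x,W_1)=0$, proving (ii). By (i) and (ii), the policy in Definition 3 attains the maximum in (1).

If the rewards are strictly monotone then, by Lemmas 2 and 3(i), both slopes are negative at every zero. There is then exactly one zero, and the asset is strongly indexable. ∎

**Example 1.** The qualifications for weakly monotone rewards are needed. Let $K=2$, $\alpha=1$, $R_a=(0,0,0)$, and $R_b=(-1,0,0)$, and let states $0$ and $2$ be absorbing. From state $1$, activity leads to $2$ and passivity leads to $0$, each at rate $\kappa$. Then $\Delta(1,W)$ has the sign of

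$$
\kappa\max(W,0)-W-\kappa\max(W-1,0).
$$

For $\kappa=2$ the index is $2$, yet the actions also tie at $W=0$. For $\kappa=1$ they tie throughout $[0,1]$.

**Corollary 1.** *Suppose that the rewards are monotone.*

(i) *Under the average reward criterion, every finite birth–death asset, irreducible or not, is indexable with an index taking values in $[-\infty,\infty]$.*

(ii) *Let the state space be $\{0,1,2,\dots\}$ and let $\alpha>0$. If the upward rates are bounded and $|R_u(x)|\le C(1+x)^k$ for some constants $C,k\ge0$, then the asset is indexable with a finite index.*

*Proof.* (i) Choose $\alpha_n\downarrow0$ such that the discounted index of each state $x$ converges in $[-\infty,\infty]$, to $W^*(x)$, say. Let $\pi_W$ be the policy in Definition 3. If $W$ is none of these limits then $\pi_W$ is optimal at discount rate $\alpha_n$ for all large $n$. For every policy $\pi$, $\alpha V^\pi(x)$ tends to the average reward from $x$ as $\alpha\downarrow0$. Hence $\pi_W$ is average optimal. For any remaining $W$, we have $\pi_W=\pi_{W'}$ for all $W'$ slightly larger than $W$, and we let $W'\downarrow W$.

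(ii) Under any policy, stationary or not, the upward jumps can be taken from the points of a Poisson process $P$ of fixed rate. Thus $X(t)\le x+P(t)$. Truncate the asset by setting $\lambda_u(n)=0$, and let $V_n$ be its value function. From $x<n$, the two assets can be run identically until the $(n-x)$th point $\sigma_n$ of $P$. Hence

$$
|V_n(x)-V(x)|\le2\,\mathrm E\int_{\sigma_n}^\infty e^{-\alpha t}\{C(1+x+P(t))^k+|W|\}\,dt\to0.
$$

It follows that $V$ satisfies (1) and that $\Delta_n\to\Delta$ pointwise. The function $V$ grows at most polynomially, while $\mathrm E\,e^{-\alpha\sigma_n}$ decays geometrically. Dynkin's formula, stopped on first reaching $n$, therefore shows that any policy attaining the maximum in (1) is optimal.

Take a subsequence along which the truncated index of every state $x$ converges, to $W^*(x)\in[-\infty,\infty]$. Then $\Delta(x,W)\ge0$ for $W<W^*(x)$, and $\Delta(x,W)\le0$ for $W>W^*(x)$. Finally, $V(y)-\max(W,0)/\alpha$ is continuous and bounded in $W$ for each $y$. Thus $\Delta(x,\cdot)$ is continuous and satisfies (2), so $W^*(x)$ is finite and is an index. ∎

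Part (ii) applies to Markovian queues with controlled admission, controlled service, or both, provided that arrival rates are bounded. The service and abandonment rates may depend arbitrarily on the queue length. The holding cost need only be increasing and of polynomial growth, and need not be convex.

For strictly monotone rewards, the indices can be calculated by the adaptive-greedy method (Niño-Mora (2007), Akbarzadeh and Mahajan (2022), Gast *et al.* (2023)), with no test for indexability. Begin with the policy that is active everywhere. Given the current policy $\pi$, write $\Delta^\pi(x,W)=c(x)-w(x)W$. Among active states with $w(x)>0$, select one for which $c(x)/w(x)$ is least. Record this ratio, make the state passive, and repeat.

**Corollary 2.** *Under (A), if the rewards are strictly monotone then the recorded ratios are the indices. They are obtained in $O(K^2)$ arithmetic operations.*

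*Proof.* Suppose inductively that the current policy $\pi$ is optimal for some subsidy and has an active state. By (2), there is a largest such subsidy, $\omega$. Some optimality inequality fails just to the right of $\omega$, in state $x$, say, and $\Delta^\pi(x,\omega)=0$. Lemmas 2 and 3(i) give $w(x)>0$, so $x$ is active.

Every active state $y$ has $c(y)-w(y)\omega\ge0$. The least ratio is therefore $\omega$. The selected state has a tie at $\omega$, so its index is $\omega$, and the new policy is optimal at $\omega$. There are $K+1$ steps. Each takes $O(K)$ operations because the generator is tridiagonal. ∎

## 4. The spinning plates problem and the squad system

The families in Definition 2 admit explicit indices. They are not irreducible, so we give a direct argument that covers $\alpha>0$ and $\alpha=0$ together.

For $y\in[0,K+1]$, let *threshold policy $y$* use the upward action in states below $y$ and the downward action elsewhere. As Glazebrook *et al.* (2006, proof of Lemma 1) observed, any policy generates from a given initial state $x$ the same process as some threshold policy. If the downward action is used at $x$ then the threshold satisfies $y\le x$, and the process stays in $[0,x]$. Otherwise $y>x$, and the process stays in $[x,K]$.

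Let $G_y$ be the reward and $U_y$ the active time under threshold policy $y$, starting from $x$. These are multiplied by $\alpha$ in the discounted case and are long-run averages when $\alpha=0$. We suppress their dependence on $x$. The policy earns $W+G_y-WU_y$.

For $\alpha=0$, family 1 has

$$
U_y=1-\phi(y),\quad G_y=R(y)\phi(y)+R(y-1)\{1-\phi(y)\},\quad \phi(y)=\frac{\lambda_a(y-1)}{\lambda_a(y-1)+\mu_b(y)},
$$

with $\phi(0)=1$ and $\phi(K+1)=0$. Family 2 has

$$
U_y=1-\psi(y),\quad G_y=R(y)U_y,\quad \psi(y)=\frac{\mu_a(y)}{\mu_a(y)+\lambda_b(y-1)},
$$

with $\psi(0)=0$ and $\psi(K+1)=1$. Terms with a zero coefficient are omitted.

Let $b(W)$ be the set of states $x$ for which $\max_y(G_y-WU_y)$ is attained by a threshold policy that is passive at $x$. For $\alpha>0$, this is $\{x:\Delta(x,W)\le0\}$. For $\alpha=0$, it is the largest passive set of an optimal threshold policy, which is the set used by Glazebrook *et al.* (2006).

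**Theorem 2.** *For every $\alpha\ge0$, every choice of positive rates, and every increasing $R$, both families are indexable with finite indices, as follows.*

(i) *In family 1,*

$$
W^*(x)=\min_{y\le x}\ \max_{y'>x}\ \omega(y,y'), \tag{8}
$$

*where*

$$
\omega(y,y')=\begin{cases}(G_{y'}-G_y)/(U_{y'}-U_y),&U_{y'}>U_y,\\ 0,&U_{y'}=U_y\text{ and }G_{y'}=G_y,\\ \infty,&\text{otherwise.}\end{cases}
$$

*We have $b(W)=\{x:W^*(x)\le W\}$ for all $W\ne0$. This also holds at $W=0$ if $R$ is strictly increasing, or if $U_y$ is increasing in $y$ for every initial state.*

(ii) *In family 2,*

$$
W^*(x)=\min_{y'>x}\ \max_{y\le x:\ U_y>U_{y'}}\ \frac{G_y-G_{y'}}{U_y-U_{y'}}, \tag{9}
$$

*and $b(W)=\{x:W^*(x)\le W\}$ for all $W$.*

*Proof.* Throughout, $y\le x<y'$.

(i) The restrictions on the paths give $G_y\le R(x)\le G_{y'}$. Hence, for $W>0$, the inequality $G_y-WU_y\ge G_{y'}-WU_{y'}$ is equivalent to $W\ge\omega(y,y')$. State $x$ lies in $b(W)$ exactly when some $y$ satisfies this inequality for all $y'$, that is, when $W\ge W^*(x)$. Since $U_0=0<U_{y'}$, the index is finite, and it is plainly nonnegative.

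For $W<0$, threshold policy $K+1$ is strictly better than every $y\le x$, because $U_{K+1}=1>U_y$. Thus $b(W)$ is empty. The policy with passive set $\{x:W^*(x)\le0\}$ is optimal for all small $W>0$, and hence at $W=0$ by continuity. This proves indexability.

Finally, $x\in b(0)$ if and only if some $y$ has $G_y=G_{y'}$ for all $y'$. This holds whenever $W^*(x)=0$. It never holds if $R$ is strictly increasing, for then $G_y<G_{y'}$. If it holds and $U_y$ is increasing in $y$, then $\omega(y,y')=0$ for all $y'$, so $W^*(x)=0$.

(ii) Now $G_y\le R(x)U_y$ and $G_{y'}\ge R(x)U_{y'}$. Every ratio in (9) is therefore at most $R(x)$. Each maximum is over a nonempty set, since $U_0=1>U_{y'}$. State $x$ lies in $b(W)$ exactly when some $y'$ satisfies

$$
G_{y'}-WU_{y'}\ge G_y-WU_y\quad\text{for all }y\le x. \tag{10}
$$

If $W>R(x)$ then $y'=K+1$ does so, and also $W>W^*(x)$. If $W\le R(x)$ and $U_y\le U_{y'}$, then

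$$
G_{y'}-WU_{y'}\ge\{R(x)-W\}U_{y'}\ge\{R(x)-W\}U_y\ge G_y-WU_y.
$$

Only those $y$ with $U_y>U_{y'}$ remain to be checked in (10). For these, the inequality says that $W$ is at least the ratio in (9). ∎

**Remark 2.** When $\alpha=0$ and $\phi$ is decreasing, $U_y$ is increasing in $y$. Theorem 2 thus contains Theorems 1 and 5 of Glazebrook *et al.* (2006), with their convention on ties. The indices in their Theorems 2 and 6 are special cases of (8) and (9).

**Example 2.** Take family 1 with $K=3$, $\alpha=1$, all nonzero rates equal to $1$, and $R=(0,0,1,1)$. Formula (8) gives

$$
(W^*(0),\dots,W^*(3))=\left(\tfrac3{11},\tfrac35,\tfrac34,0\right).
$$

At $W=\frac12$ we have $V=(\frac12,\frac7{12},\frac76,\frac43)$. The unique optimal policy is active in states $1$ and $2$ and passive in states $0$ and $3$. Thus, even with constant rates, there may be no optimal policy of threshold form in either direction.

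**Example 3.** Take family 1 with $K=3$, $\alpha=0$, $R=(0,1,1,1)$, upward rates $1,1,3$, and downward rates $1$. Then $\phi=(1,\frac12,\frac12,\frac34,0)$, which is not decreasing, and (8) gives the indices $(4,4,4,0)$. At $W=0$, thresholds $2$, $3$, and $4$ are all optimal, so $2\in b(0)$ although $W^*(2)=4$. The exception in Theorem 2(i) therefore cannot be removed.

## 5. Necessity of the hypotheses

Theorem 1 restricts both the rewards and the pattern of transitions. We now show that, for one-to-one rewards, neither restriction can be relaxed while the rates remain arbitrary.

Let $\mathcal G$ be a finite, connected, undirected graph. An *asset on $\mathcal G$* has the vertices as its states. Under each action, it has a positive rate in each direction along every edge, and no other transitions. Equation (1) and Definition 3 extend in the obvious way.

**Theorem 3.** *Fix $\alpha\ge0$. Suppose that $\mathcal G$ has at least three vertices and that $R_a$ and $R_b$ are each one-to-one. The following assertions are equivalent.*

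(a) *Every asset on $\mathcal G$ with these rewards is indexable.*

(b) *The graph $\mathcal G$ is a path along which $R_a$ and $R_b$ are both increasing or both decreasing.*

*Proof.* Theorem 1 shows that (b) implies (a). Suppose that (b) fails. We shall find rates, a state $x$, and subsidies $W_1<W_2$ such that

$$
\Delta(x,W_1)<0<\Delta(x,W_2). \tag{11}
$$

This rules out indexability.

Call two neighbours of $x$ *aligned* if one has larger rewards than $x$ under both actions and the other has smaller rewards under both. Suppose that every pair of neighbours of every vertex were aligned. Then no vertex would have three neighbours, and the vertex maximizing $R_a$ would have only one. Hence $\mathcal G$ would be a path, and (b) would hold. So some $x$ has neighbours $x_+$ and $x_-$ that are not aligned. Write $f_{su}=R_u(x_s)-R_u(x)\ne0$.

We may interchange the two neighbours. We may also interchange the actions, since this replaces $\Delta(x,W)$ by $-\Delta(x,-W)$ and preserves the possibility of (11). We can thereby arrange that

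$$
\text{(I)}\quad f_{-a}<f_{+a}<0\qquad\text{or}\qquad\text{(II)}\quad f_{+a}>0\ \text{ and }\ f_{-b}>0.
$$

Indeed, (I) is available if both differences are negative for some action. Otherwise each action has a positive difference. As the neighbours are not aligned, these positive differences can be chosen at different neighbours, giving (II).

In case (I), choose $z_b>\max(0,f_{-b})$ and $z_a\in(f_{-a},f_{+a})$. In case (II), choose $z_b\in(0,f_{-b})$ and $z_a\in(0,f_{+a})$. In both cases the numbers

$$
\kappa_+=\frac{z_b}{f_{+a}-z_a},\qquad\kappa_-=\frac{z_a}{f_{-b}-z_b}
$$

are positive. Taking $z_a$ close to $f_{+a}$ ensures that $\kappa_+\kappa_->1$. Next choose $t_{su}>0$, with $\alpha t_{su}<1$, such that

$$
D_+:=t_{+a}(f_{+a}-z_a)>t_{+b}(f_{+b}-z_b),\qquad D_-:=t_{-b}(f_{-b}-z_b)>t_{-a}(f_{-a}-z_a). \tag{12}
$$

The first inequality can be met because $f_{+a}>z_a$. The second can be met because $f_{-a}<z_a$ in case (I) and $f_{-b}>z_b$ in case (II).

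Consider the following asset on $\{x_-,x,x_+\}$. Under action $u$, state $x_s$ leads to $x$ at rate $1/t_{su}-\alpha$. From $x$, action $a$ leads only to $x_-$, at rate $\kappa_-/t_{-b}$, and action $b$ leads only to $x_+$, at rate $\kappa_+/t_{+a}$. Define $W$, $\gamma$, and $V$ by

$$
\gamma(x)=R_a(x)+z_a=R_b(x)+W+z_b,\qquad V(x_s)-V(x)=D_s,
$$

together with $\gamma=\alpha V$ if $\alpha>0$, or with $\gamma$ constant and $V(x)=0$ if $\alpha=0$. Substitution gives

$$
H_a(x)=H_b(x)=\gamma(x),\qquad H_u(x_s)-\gamma(x_s)=f_{su}-z_u-D_s/t_{su}.
$$

By (12), the optimality equation holds. There is a tie at $x$, while $a$ is the unique maximizer at $x_+$ and $b$ is the unique maximizer at $x_-$.

State $x$ is reached from every state under every policy. When $\alpha=0$, this suffices for Lemma 2 and for uniqueness of the solution of the optimality equation with $V(x)=0$. For uniqueness, note that $\gamma$ is the optimal reward rate and that $V$ is the optimal total of $r_u-\gamma$ accumulated before $x$ is reached.

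For subsidies near $W$, the maximizers at $x_+$ and $x_-$ do not change. Thus $T=\operatorname{diag}(t_{+a},t_{-b})$ and

$$
\det(I+\Lambda T)=1-\kappa_+\kappa_-<0.
$$

By Lemma 2, $\Delta(x,\cdot)$ has positive slope on both sides of its zero $W$. This gives (11).

It remains to extend the asset to $\mathcal G$. Give every other vertex, under both actions, a unit rate to a neighbour closer to $\{x_-,x,x_+\}$. This leaves $\Delta(x,\cdot)$ unchanged, and $x$ is still reached from every state. Now add $\varepsilon>0$ to the rate in each direction along every edge, under both actions.

The solution of the optimality equation is continuous at $\varepsilon=0$. Indeed, it is the evaluation of one of finitely many policies, each evaluation is continuous in $\varepsilon$, and every limit point solves the equation for $\varepsilon=0$, whose solution is unique. Hence (11) persists for small $\varepsilon>0$. ∎

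**Remark 3.** Some restriction on equal rewards is needed in Theorem 3, since constant rewards give an indexable asset on any graph. We have not classified the reward functions with repeated values that guarantee indexability.

## 6. Assets with several levels of activation

Now let $u$ range over a finite set of real *activation levels*. The rates $\lambda_u(x)$ and $\mu_u(x)$ are as in Definition 1, and a charge $W$ is levied per unit of activation, so that $r_u(x)=R_u(x)-Wu$. Following Glazebrook *et al.* (2011), we call the asset *fully indexable* if there are optimal policies $\pi_W$, $W\in\mathbb R$, such that $\pi_W(x)$ is decreasing in $W$ for every $x$.

**Theorem 4.** *Suppose that (A) and the following conditions hold.*

(i) *The rewards have the form $R_u(x)=P(x)+uQ(x)$ and are increasing in $x$ at every level $u$.*

(ii) *In each state $x$, either $\lambda_u(x)$ is increasing and $\mu_u(x)$ is decreasing in $u$, or the reverse holds. The choice may depend on $x$.*

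*Then the asset is fully indexable.*

*Proof.* Suppose first that every $R_u$ is strictly increasing. Lemma 1 holds with the same proof. Let $\pi$ be optimal at $W$, and suppose that levels $u<v$ both attain the maximum in (1) at $x$. For a function $h$ on the states, write

$$
\nabla h=\{\lambda_v(x)-\lambda_u(x)\}\{h(x+1)-h(x)\}+\{\mu_v(x)-\mu_u(x)\}\{h(x-1)-h(x)\}.
$$

Let $C$ and $Y$ be the value functions under $\pi$ of the reward streams $y\mapsto\pi(y)$ and $y\mapsto R_{\pi(y)}(y)-R_{\pi(y)}(x)$, respectively. When $\alpha=0$ we use relative value functions. The slope of $H^\pi_v(x)-H^\pi_u(x)$ in $W$ is $-w$, where $w=v-u+\nabla C$. We claim that $w>0$. This is clear if the two levels have the same rates at $x$, so suppose that they do not.

Put $c=Q(x)-W$. By (i), $V=Y+cC+\text{constant}$. The tie gives $c(v-u)+\nabla V=0$. Hence $cw=-\nabla Y$, and

$$
w\,\nabla V=(v-u)\nabla Y. \tag{13}
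$$

Let $\lambda$ and $\mu$ be the rates at $x$ under $\pi$. Define $F_s$ as in Section 3, and put $t_s=\mathrm E_s\int_0^\tau e^{-\alpha t}dt$ and $Y_s=Y(x_s)-Y(x)$. The reward stream defining $Y$ vanishes at $x$, so the argument for (4) and (5) gives

$$
Y_s=F_s-t_s(\lambda Y_++\mu Y_-).
$$

Solving these two equations, we obtain

$$
\begin{aligned}
(1+\lambda t_++\mu t_-)Y_+&=(1+\mu t_-)F_+-\mu t_+F_-,\\
(1+\lambda t_++\mu t_-)Y_-&=(1+\lambda t_+)F_--\lambda t_-F_+.
\end{aligned}
$$

By (3) and strict monotonicity, $Y_+>0$ if $x<K$, and $Y_-<0$ if $x>0$. Condition (ii) and Lemma 1 now show that $\nabla Y\ne0$, and that $\nabla V$ is either zero or of the same sign as $\nabla Y$. Equation (13) then gives $w>0$.

Apply the claim with $\pi=\pi^+$ and with $\pi=\pi^-$. Among the levels that are optimal in state $x$ at charge $W$, only the least is optimal just to the right of $W$, and only the greatest is optimal just to the left. The least optimal level is therefore decreasing in $W$.

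In general, replace $R_u(x)$ by $R_u(x)+x/n$. The resulting policies $\pi^n_W$ are specified by finitely many switching charges in $[-\infty,\infty]$. Pass to a subsequence along which all of these converge. If $W$ is none of the limits then $\pi^n_W$ is eventually constant, and this policy is optimal for the original rewards by continuity. At each finite limit, use the policy obtained just to its right. This gives the required family. ∎

Theorem 4 makes no concavity or convexity assumption. With two levels, Theorem 1 shows that condition (ii) is unnecessary. With three, it cannot be dropped.

**Example 4.** Let $K=2$ and $\alpha=1$, let the rewards be $(0,0,1)$ at every level, and let states $0$ and $2$ be absorbing. In state $1$, let levels $0$, $1$, and $2$ have $(\lambda,\mu)$ equal to $(0,0)$, $(3,0)$, and $(10,9)$, respectively. For $W>0$, level $0$ is optimal in the absorbing states. The three levels then give state $1$ the values

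$$
0,\qquad\frac{3-W}{4},\qquad\frac{5-W}{10}.
$$

Level $1$ is uniquely optimal for $0<W<\frac53$, and level $2$ is uniquely optimal for $\frac53<W<5$. The asset is not fully indexable.
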